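\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\htheta}{\hat\theta}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Generalization Bounds for Federated Averaging\\ and the Price of Differentiated Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the expected generalization error of federated learning with smooth, strongly convex losses, $K$ clients, and $n$ samples per client. For one round, we divide the non-iidness term in the bound of Gholami and Seferoglu by $\sqrt n$, under the same assumptions. In the usual non-iid regime, the rate improves from $1/(K\sqrt n)$ to $1/(Kn)$. A lower bound shows that the new bound is optimal within a factor of four whenever non-iidness is at least the local generalization error. For $R$ rounds with bounded gradient variance, we remove the non-iidness and model complexity terms altogether. The resulting bound applies to the final model, allows repeated passes over the data, and has the exact leading constant. Finally, we analyze FedALS, which aggregates the representation extractor $\alpha$ times less often than the head. We determine its worst-case error up to absolute constants once training has lasted one relaxation time and $K$ and $n$ are at least the condition number $\kappa$. This error can exceed that of FedAvg by a factor of order $\sqrt{\min\{\alpha,\kappa\}}$, and by no more.
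\end{abstract}

\section{Introduction}

In federated learning, clients train on private datasets and a server averages their models \citep{mcmahan}. Averaging weakens the influence of any single sample, which should help the model generalize. However, when the data are non-iid, the average can lie far from every local model. A generalization bound has to weigh these two effects, and its form influences how aggregation schedules are designed.

\citet{gs} gave such a bound for $\mu$-strongly convex, $L$-smooth losses. Let $\kappa=L/\mu$. Suppose client $k$ has weight $p_k$, holds $n_k$ samples, and has expected local generalization error $\Delta_k$. Its non-iidness $\delta_k$ is the expected increase in its training loss caused by averaging. Their Theorem 4.1 bounds the expected generalization error $G$ of one-round FedAvg by
\begin{equation}\label{eq:gs}
G\le \sum_{k=1}^K p_k^2\Big[\kappa p_k\Delta_k+2\sqrt{\kappa\,\delta_k\Delta_k}\Big].
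\end{equation}
They extend this bound to an average of per-round errors, and use the extension to motivate FedALS, an algorithm that aggregates different layers at different frequencies. A simple example shows that \eqref{eq:gs} can be far from the truth.

\begin{example}\label{ex:mean}
Let $l(\theta,z)=\frac\mu2\|\theta-z\|^2$. Take $K$ equally weighted clients with $n$ samples each, where the samples of client $k$ have mean $m_k$ and total variance $\sigma^2/\mu^2$. Then $\Delta_k=\sigma^2/(\mu n)$ and $G=\sigma^2/(\mu nK)$, whatever the means are. In contrast, $\delta_k\ge\frac\mu2\|m_k-\frac1K\sum_jm_j\|^2$. For separated means, the right side of \eqref{eq:gs} has order $1/(K\sqrt n)$.
\end{example}

We determine how much of this behavior survives for general losses, for many rounds, and for layer-dependent aggregation.

\textit{\underline{Contribution I:} Optimal One-Round Bound.} Under the assumptions of \eqref{eq:gs}, we prove
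\[
G\le\sum_{k=1}^Kp_k^2\bigg[\Delta_k+\frac{(\kappa-1)p_k}{n_k}\Delta_k+(\kappa-1)\sqrt{\frac{2\delta_k\Delta_k}{\kappa n_k}}\,\bigg],
\]
along with a lower estimate that holds for every instance. The new bound is never larger than \eqref{eq:gs} when all $n_k\ge6$. A single family of instances shows that its three terms are all necessary.

\textit{\underline{Contribution II:} An $R$-Round Bound Free of Non-iidness.} The $R$-round theorem of \citet{gs} also assumes that the gradient variance is at most $\sigma^2$. With this assumption and step size $\eta\le1/L$, we show that the worst-case error of the final FedAvg model after $T$ local steps is
\[
\frac{\sigma^2\big(1-(1-\eta\mu)^T\big)}{\mu nK}\bigg(1+O\Big(\frac{\kappa}{nK}+\frac1{bK}\Big)\bigg),
\]
where $b$ is the batch size. Neither the heterogeneity of the clients nor the aggregation period appears.

\textit{\underline{Contribution III:} The Price of Differentiated Aggregation.} Since the aggregation period is immaterial above, one might expect the same when layers have different periods. We show that this is false. Suppose the head is averaged every $\tau$ steps and the extractor every $\alpha\tau$ steps. For $K,n\ge\kappa$ and $T\ge1/(\eta\mu)$, the worst-case error is
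\[
\Theta\bigg(\frac{\sigma^2}{\mu nK}\sqrt{1+\min\Big\{\alpha,\ \eta L\alpha\tau,\ \frac1{\eta\mu\tau},\ \kappa\Big\}}\bigg).
\]

\section{Related Work}

The closest work is that of \citet{gs}, whose setting and measure of non-iidness we keep. It builds on \citet{barnes}, who obtained the $1/K$ gain from averaging for Bregman and Lipschitz losses. Later, \citet{wang} proved a conditional mutual information bound in the spirit of \eqref{eq:gs}, with a square-root term that contains the training loss of the aggregated model. \citet{kavian} study the effect of heterogeneity, and \citet{sefidgaran} the effect of the number of rounds, by information-theoretic methods. Our one-round result uses only the quantities in \eqref{eq:gs} and the sample sizes, and it identifies the best possible dependence on them.

Multi-round guarantees usually rest on algorithmic stability \citep{bousquet,shalev,hardt}. Rates of order $1/(nK)$ are known under further conditions. \citet{chen} assume bounded losses. \citet{lebars} assume Lipschitz losses for decentralized SGD, and the variance-sensitive bounds of \citet{kuzborskij} also contain a Lipschitz constant. The FedAvg bounds of \citet{sun} assume Lipschitz losses and grow with the total variation distance between clients. \citet{leiying} replace the Lipschitz constant by the training loss, and \citet{leisunliu} apply this approach to local SGD on a shared dataset. For heterogeneous, strongly convex decentralized learning, \citet{ye} avoid bounded gradients, but their bound depends on a uniform heterogeneity constant and on the initialization. Lipschitz constants, training losses and gradient dissimilarities all diverge as the means in Example~\ref{ex:mean} move apart. Our $R$-round bound involves none of them.

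Averaging only a part of the model was studied as an optimization method by \citet{lee}. Recently, \citet{liang} analyzed split federated learning, where a shared server block is updated sequentially. They observed that feedback between blocks can weaken the factor $1/K^2$ in their squared stability bound to $1/K$. A related mechanism acts in FedALS. We quantify it in terms of the two aggregation periods, and we prove by a lower bound that it affects the generalization error itself.

Our proofs borrow several devices. We use the replace-one-sample identity \citep{bousquet,shalev}, a smoothness expansion in the model perturbation \citep{leiying}, and the control of gradient differences by suboptimality from SVRG \citep{johnson}. For $R$ rounds we use the contraction of gradient steps \citep{hardt} and a mean--variance split of the sampling weights \citep{leisunliu}. We also use an auxiliary run in which one sample loss is replaced by its expectation, as in the leave-one-out analysis of \citet{ma}. Assigning a coordinate to each sample, as our one-round lower bound does, is a familiar construction; see \citet{bassily}.

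\section{Background and Problem Statement}

\subsection{Preliminaries and Notation}

Client $k\in\{1,\dots,K\}$ holds $S_k=(z_{k,1},\dots,z_{k,n_k})\sim\mathcal D_k^{n_k}$. The datasets are independent, and $S=(S_1,\dots,S_K)$. The weights $p_k>0$ sum to one. The \emph{balanced case} is $p_k=1/K$ and $n_k=n$.

Throughout, $l(\cdot,z)$ is $\mu$-strongly convex and $L$-smooth on $\R^d$ for every $z$. We write $\kappa=L/\mu$ and $\lambda=L-\mu$. So that all expectations exist, we take $\E|l(0,z)|$ and $\E\|\nabla l(0,z)\|^2$ to be finite under each $\mathcal D_k$. Worst cases are taken over all dimensions, losses and distributions that meet the stated conditions.

\subsection{Generalization Error}

The population and empirical risks of client $k$ are
\[
F_k(\theta)=\E_{z\sim\mathcal D_k}l(\theta,z),\qquad F_{S_k}(\theta)=\frac1{n_k}\sum_{i=1}^{n_k}l(\theta,z_{k,i}).
\]
For an algorithm with output $\htheta$, the expected generalization error is
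\[
G=\sum_kp_kG_k,\qquad G_k=\E\big[F_k(\htheta)-F_{S_k}(\htheta)\big].
\]

\subsection{Federated Learning}\label{sec:fl}

In \emph{one-round FedAvg}, client $k$ computes $\theta_k=\arg\min F_{S_k}$, and the server returns $\htheta=\sum_kp_k\theta_k$. The expected local generalization error and the expected non-iidness are
\[
\Delta_k=\E\big[F_k(\theta_k)-F_{S_k}(\theta_k)\big],\qquad
\delta_k=\E\big[F_{S_k}(\htheta)-F_{S_k}(\theta_k)\big].
\]

In \emph{$R$-round FedAvg}, all clients start at the same deterministic point and take $T=R\tau$ steps. At step $t\in\{0,\dots,T-1\}$, client $k$ moves from $\theta_{k,t}$ to
\[
\theta_{k,t}-\frac\eta b\sum_{i\in\mathcal B_{k,t}}\nabla l(\theta_{k,t},z_{k,i}),\qquad 0<\eta\le1/L,
\]
where $\mathcal B_{k,t}$ is a batch of $b$ indices. After every $\tau$ steps, the local models are replaced by their $p$-weighted average. The output is $\htheta=\sum_kp_k\theta_{k,T}$. We put $q=1-\eta\mu$.

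The batches are independent of the data and follow either of two schemes.

\noindent\emph{Case I:} Batches are independent across steps. Each is drawn uniformly, with or without replacement.

\noindent\emph{Case II:} The batch size divides $n_k$, and each epoch of $n_k/b$ steps uses every index once, in any order. This covers a single pass, random reshuffling, and full batches.

For multi-round results only, we make the variance assumption of \citet[Theorem 4.3]{gs}:
\begin{equation}\label{eq:var}
\E_{z\sim\mathcal D_k}\|\nabla l(\theta,z)-\nabla F_k(\theta)\|^2\le\sigma^2\qquad\text{for every $k$ and every fixed $\theta$.}
\end{equation}

\subsection{Representation Learning}

Split the coordinates as $\theta=(\phi,h)$, where $\phi$ is the representation extractor and $h$ is the head. \emph{FedALS} with an integer parameter $\alpha\ge1$ uses the same local steps and the same output as FedAvg. It averages $h$ after every $\tau$ steps, and $\phi$ after every $\alpha\tau$ steps. For $\alpha=1$ it is FedAvg.

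\section{Sharp Generalization Bounds}

We treat one round first, and then the final model after $R$ rounds.

\subsection{One-Round Generalization Bound}

\begin{theorem}\label{thm:one}
For one-round FedAvg,
\begin{equation}\label{eq:upper}
G\le\sum_kp_k^2\bigg[\underbrace{\Big(1+\frac{(\kappa-1)p_k}{n_k}\Big)\Delta_k}_{\text{local generalization}}
+\underbrace{(\kappa-1)\sqrt{\frac{2\delta_k\Delta_k}{\kappa n_k}}}_{\text{non-iidness}}\bigg]
\end{equation}
and
\begin{equation}\label{eq:lower}
G\ge\sum_kp_k^2\bigg[\Big(1-\frac{\kappa-1}{n_k}\Big)\Delta_k-(\kappa-1)\sqrt{\frac{2\delta_k\Delta_k}{\kappa n_k}}\,\bigg].
\end{equation}
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:one}.\hfill$\Box$

\begin{corollary}\label{cor:one}
(i) If all $n_k\ge6$, then on every instance the right side of \eqref{eq:upper} is at most that of \eqref{eq:gs}.

(ii) In the balanced iid case, where all $\Delta_k$ equal some $\Delta$,
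\[
\Big|G-\frac\Delta K\Big|\le\Big(\sqrt{\frac{2\kappa}n}+\frac\kappa n\Big)\frac\Delta K.
\]
\end{corollary}
\noindent\emph{Proof:} See Appendix~\ref{app:one}.\hfill$\Box$

\medskip
The next theorem shows that \eqref{eq:upper} has the right dependence on all five parameters.

\begin{theorem}\label{thm:onetight}
Fix $L\ge\mu>0$, $n\ge1$, $K\ge2$ and $\delta\ge\Delta>0$. Let $W$ be the supremum of $G$ for one-round FedAvg over balanced instances with $\Delta_k\le\Delta$ and $\delta_k\le\delta$ for all $k$. Let
\[
U=\frac{(\kappa-1)\Delta}{nK^2}+\frac{\kappa-1}K\sqrt{\frac{2\delta\Delta}{\kappa n}}.
\]
Then
\[
\frac\Delta K+\frac U4\le W\le\frac\Delta K+U.
\]
Moreover, for $\kappa>1$ and with the other parameters fixed, $\liminf_{\delta\to\infty}W/U\ge\sqrt\kappa/(\sqrt\kappa+1)$.
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:onetight}.\hfill$\Box$

\medskip
\textbf{Discussion.} Fix $\kappa$, and suppose that $\Delta_k=\Theta(1/n)$ and $\delta_k=\Theta(1)$ in the balanced case. Then \eqref{eq:gs} has order $1/(K\sqrt n)$, while \eqref{eq:upper} has order $1/(Kn)$. The gain comes from resampling one point at a time and subtracting the response of the local model before applying the Cauchy--Schwarz inequality. By the last claim of Theorem~\ref{thm:onetight}, the constant $2$ under the square root cannot be replaced by a smaller absolute constant.

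\citet{gs} read \eqref{eq:gs} as a $1/K^2$ gain for iid data by dropping its second term. Their inequality is valid, but $\delta_k$ does not vanish for iid data, because the empirical minimizers still differ. Corollary~\ref{cor:one}(ii) shows that, for $n\gg\kappa$, the gain is $(1+o(1))/K$ on every iid instance with $\Delta>0$.

\subsection{$R$-Round Generalization Bound}

In the instances behind Theorem~\ref{thm:onetight}, gradients are noisier at the aggregated model than at the local ones. Under \eqref{eq:var}, non-iidness can be removed from the bound entirely.

\begin{theorem}\label{thm:R}
Assume \eqref{eq:var}. For all $R$, $\tau$, initial points and client distributions, the final model of $R$-round FedAvg satisfies
\begin{equation}\label{eq:R}
|G|\le\frac{\sigma^2(1-q^T)}\mu\sum_k\frac{p_k^2}{n_k}\bigg[1+p_k\Big(\frac{\kappa-1}{2n_k}+\frac{\eta(L-\mu)}b\Big)\bigg].
\end{equation}
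Conversely, for the loss and the distributions of Example~\ref{ex:mean},
\begin{equation}\label{eq:exact}
G=\frac{\sigma^2(1-q^T)}\mu\sum_k\frac{p_k^2}{n_k}.
\end{equation}
Identity \eqref{eq:exact} also holds for FedALS, for every $\alpha$.
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:R}.\hfill$\Box$

\begin{remark}\label{rem:round}
Theorem 4.3 of \citet{gs} concerns a different quantity. Each round uses $\tau b$ fresh samples per client. The error of that round's aggregate is measured on those samples, and the $R$ errors are averaged. Their bound is
\[
\tilde O\Big(\sum_kp_k^2\big[\kappa p_kA+\sqrt{\kappa AB}\big]\Big),\qquad
A=\sqrt{\frac{\mathcal C}{\tau b}}+\frac{\sigma^2}{\mu\tau},\qquad B=\delta+\frac{\sigma^2}{\mu\tau},
\]
where $\mathcal C$ is the complexity of the model class and $\delta$ bounds the per-round non-iidness. Appendix~\ref{app:R} bounds the same quantity by
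\[
\frac{3\sigma^2}{2b}\min\Big\{\eta,\frac1{\mu\tau}\Big\}\sum_kp_k^2.
\]
This removes $\mathcal C$, $\delta$, $\kappa$ and the logarithms, and gains a factor of $b$ in the variance term.
\end{remark}

\textbf{Discussion.} Non-iid data and long rounds can still increase the test risk through the optimization error. Theorem~\ref{thm:R} says that, at a fixed noise level and a fixed number of steps, they leave the leading term of the worst-case gap between test and training risk unchanged. With $p_k$ proportional to $n_k$, this term is $\sigma^2(1-q^T)/(\mu\sum_kn_k)$, as for a single learner holding all the data.

\section{FedALS: The Price of Differentiated Aggregation}

A full aggregation multiplies a perturbation at client $k$ by $p_k$ and leaves no private copy of it. An aggregation of the head leaves the extractor part in place. Later local steps can move that part into the head, so a single perturbation may reach the other clients in many installments. The squared norms of these installments have a bounded sum, but their norms can add up to much more. The size of the effect is governed by
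\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{\alpha,\frac1{\eta\mu\tau}\Big\}\cdot\min\{1,\eta L\tau\}
=\min\Big\{\alpha,\ \eta L\alpha\tau,\ \frac1{\eta\mu\tau},\ \kappa\Big\}.
\end{equation}
The first factor counts the rounds for which a private perturbation survives. The second measures how strongly one round can couple the two blocks.

\begin{theorem}\label{thm:als}
Assume \eqref{eq:var}, and let $\Gamma_k=\min\{\sqrt{2+\Lambda},\,p_k^{-1/2}\}$. The final model of FedALS satisfies
\[
|G|\le\frac{2\sigma^2}\mu\sum_k\Big(2+\frac\kappa{n_k}\Big)\frac{\Gamma_k\,p_k^2}{n_k}.
\]
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:R}.\hfill$\Box$

\begin{theorem}\label{thm:alstight}
Consider the balanced case with $T\ge1/(\eta\mu)$ and any batch scheme of Section~\ref{sec:fl}. Let $\Lambda'=\min\{\Lambda,\ K,\ K\eta\mu\alpha\tau\}$. There is a quadratic instance satisfying \eqref{eq:var}, in which all clients have the same population minimizer, such that FedALS has
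\[
G\ge10^{-3}\sqrt{2+\Lambda'}\;\frac{\sigma^2}{\mu nK}.
\]
Consequently, suppose that $n\ge\kappa$, and that either $K\ge\kappa$ or $\eta\mu\alpha\tau\ge1$. Then the worst-case error of FedALS is
\[
\Theta\Big(\frac{\sigma^2}{\mu nK}\sqrt{1+\min\{\Lambda,K\}}\Big),
\]
with absolute implied constants.
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:als}.\hfill$\Box$

\medskip
\textbf{Discussion.} By Theorem~\ref{thm:R}, no choice of $\alpha$ lowers the leading term of the worst-case error. By Theorem~\ref{thm:alstight}, a large $\alpha$ can raise it by an unbounded factor. For example, take $\tau=1$, $\eta=1/L$ and $\alpha=\kappa=K\le n$. The worst-case error of FedALS then has order $\sigma^2/(\mu n\sqrt K)$. FedAvg has error $O(\sigma^2/(\mu nK))$, whether it aggregates every $\tau$ steps or every $\alpha\tau$ steps. The loss also shows in the population risk (Remark~\ref{rem:risk}).

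These worst-case statements do not contradict the gains that \citet{gs} observe for neural networks. They show that a proof of such gains needs structure beyond strong convexity, smoothness and bounded variance.

\section{Conclusion}

We improved the non-iidness term of the one-round bound by a factor of $\sqrt n$ and gave a matching lower bound. For many rounds, we found the exact leading term of the worst-case error of FedAvg, which involves neither heterogeneity nor the aggregation period. For FedALS, we determined the worst-case cost of using two periods. Our bounds for FedALS need not match when $n<\kappa$, or when both $K<\kappa$ and $\eta\mu\alpha\tau<1$. We leave these ranges open, together with partial participation and non-convex losses.

\appendix

\section{Proof of Theorem \ref{thm:one} and Corollary \ref{cor:one}}\label{app:one}

Write $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. If $f$ is $\mu$-strongly convex and $L$-smooth, then $g=f-\frac\mu2\|\cdot\|^2$ is convex and $\lambda$-smooth. By \citet[Theorem 2.1.5]{nesterov},
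\begin{equation}\label{eq:smooth}
0\le D_g(x,y)\le\frac\lambda2\|x-y\|^2,\qquad\|\nabla g(x)-\nabla g(y)\|^2\le2\lambda D_g(x,y).
\end{equation}
The first part gives $\lambda D_f=\lambda D_g+\frac{\lambda\mu}2\|x-y\|^2\ge LD_g$. Hence
\begin{equation}\label{eq:coco}
\|\nabla g(x)-\nabla g(y)\|^2\le\frac{2\lambda^2}LD_f(x,y).
\end{equation}

Fix a client $k$, and abbreviate $p=p_k$, $n=n_k$, $\theta=\theta_k$ and $z_i=z_{k,i}$. Let $f_i=l(\cdot,z_i)$ and $g_i=f_i-\frac\mu2\|\cdot\|^2$. Let $S_k^i$ be $S_k$ with $z_i$ replaced by an independent copy $z_i'$. Put $\theta^i=\arg\min F_{S_k^i}$ and $d_i=\theta^i-\theta$. The replacement changes the aggregate from $\htheta$ to $\htheta+pd_i$.

\begin{lemma}[Replace-one-sample]\label{lem:loo}
For every $i$,
\begin{gather}
\Delta_k=\E[g_i(\theta+d_i)-g_i(\theta)],\qquad G_k=\E[g_i(\htheta+pd_i)-g_i(\htheta)],\label{eq:loo}\\
\E\|d_i\|^2\le\frac{2\Delta_k}{\mu n},\qquad\E\big\|\E[d_i\mid S]\big\|^2\le\frac{\Delta_k}{\mu n}.\label{eq:stab}
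\end{gather}
\end{lemma}

\begin{proof}
The point $\theta^i$ has the law of $\theta$ and is independent of $z_i$, so $\E f_i(\theta^i)=\E F_k(\theta)$. By symmetry in the samples, $\E f_i(\theta)=\E F_{S_k}(\theta)$. Thus $\Delta_k=\E[f_i(\theta^i)-f_i(\theta)]$. The quadratic parts cancel because $\E\|\theta^i\|^2=\E\|\theta\|^2$. The same argument applies to $\htheta+pd_i$ and $\htheta$, which proves \eqref{eq:loo}.

Strong convexity and the equality $\E F_{S_k}(\theta)=\E F_{S_k^i}(\theta^i)$ give
\[
\frac\mu2\E\|d_i\|^2\le\E\big[F_{S_k}(\theta^i)-F_{S_k^i}(\theta^i)\big]
=\frac1n\E\big[l(\theta^i,z_i)-l(\theta^i,z_i')\big]=\frac{\Delta_k}n.
\]
Given all samples other than $z_i$ and $z_i'$, the points $\theta$ and $\theta^i$ are iid. Let $\bar\theta$ be their conditional mean. Then $\E[d_i\mid S]=\bar\theta-\theta$ and $\E\|\bar\theta-\theta\|^2=\frac12\E\|d_i\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
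Let $u_i=\nabla g_i(\htheta)-\nabla g_i(\theta)$. Expanding the two identities in \eqref{eq:loo} and subtracting, we obtain
\begin{equation}\label{eq:identity}
G_k-p\Delta_k=\frac1n\sum_{i=1}^n\E\Big[p\ip{u_i}{d_i}+D_{g_i}(\htheta+pd_i,\htheta)-pD_{g_i}(\theta+d_i,\theta)\Big].
\end{equation}
By \eqref{eq:smooth} and \eqref{eq:stab},
\[
0\le\E D_{g_i}(\htheta+pd_i,\htheta)\le\frac{(\kappa-1)p^2\Delta_k}n,\qquad
0\le\E D_{g_i}(\theta+d_i,\theta)\le\frac{(\kappa-1)\Delta_k}n.
\]
Since $\nabla F_{S_k}(\theta)=0$, we have $\frac1n\sum_iD_{f_i}(\htheta,\theta)=F_{S_k}(\htheta)-F_{S_k}(\theta)$. So \eqref{eq:coco} gives $\frac1n\sum_i\E\|u_i\|^2\le2\lambda^2\delta_k/L$. Each $u_i$ is a function of $S$, so we may replace $d_i$ by $\E[d_i\mid S]$ in the inner product. The Cauchy--Schwarz inequality and \eqref{eq:stab} yield
\[
\Big|\frac1n\sum_i\E\ip{u_i}{d_i}\Big|\le\sqrt{\frac{2\lambda^2\delta_k}L\cdot\frac{\Delta_k}{\mu n}}=(\kappa-1)\sqrt{\frac{2\delta_k\Delta_k}{\kappa n}}.
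\]
Insert these estimates into \eqref{eq:identity}, multiply by $p_k$, and sum over $k$. This gives \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
(i) Let $V=\E\|\theta-\E\theta\|^2$, and let $\theta'$ be a copy of $\theta$ that is independent of $S$. Smoothness gives
\[
\Delta_k=\E[F_{S_k}(\theta')-F_{S_k}(\theta)]\le\tfrac L2\E\|\theta'-\theta\|^2=LV.
\]
The vector $\htheta-\theta$ is the sum of $-(1-p)\theta$ and an independent vector. Therefore $\delta_k\ge\frac\mu2\E\|\htheta-\theta\|^2\ge\frac\mu2(1-p)^2V$. Together these bounds give $(1-p)\Delta_k\le\sqrt{2\kappa\delta_k\Delta_k}$. The $k$th bracket of \eqref{eq:upper} is thus at most
\[
\kappa p\Delta_k+(1-p)\Delta_k+\sqrt{2\kappa\delta_k\Delta_k/n}
\le\kappa p\Delta_k+\big(\sqrt2+\sqrt{2/n}\big)\sqrt{\kappa\delta_k\Delta_k}.
\]
For $n\ge6$ we have $\sqrt2+\sqrt{2/n}<2$.

(ii) For $j\ne k$, the model $\theta_j$ has the law of $\theta_k$ and is independent of $S_k$. By convexity,
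\[
\delta_k\le\frac1K\sum_{j\ne k}\E[F_{S_k}(\theta_j)-F_{S_k}(\theta_k)]\le\Delta.
\]
Now apply Theorem~\ref{thm:one}.
\end{proof}

\section{Proof of Theorem \ref{thm:onetight}}\label{app:onetight}

The upper bound is \eqref{eq:upper}. For the lower bound, choose unit vectors $w_1,\dots,w_K\in\R^2$ with sum zero. Fix $r>0$ and $\beta\in(0,\pi/2)$, and put
\[
a=\sqrt{\frac\Delta{\mu n}},\qquad v=\frac{r+(a/K)\sin\beta}{\cos\beta}.
\]
The model is $\theta=(x,y)\in\R^m\times\R^2$. A sample of client $k$ is $z=(j,k)$, with $j$ uniform on $\{1,\dots,m\}$. Its loss is
\[
l(\theta,z)=\frac\mu2\|x-nae_j\|^2+\frac\mu2\|y+vw_k\|^2+\frac\lambda2\Big(\ip{y+vw_k}{w_k}\cos\beta-x_j\sin\beta\Big)_+^2.
\]
The affine function in the last term has a gradient of norm one. That term is therefore convex and $\lambda$-smooth, so $l$ is $\mu$-strongly convex and $L$-smooth.

Let $j_{k,1},\dots,j_{k,n}$ be the indices drawn by client $k$. The two quadratic terms of its empirical risk are minimized at
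\[
\theta_k=\Big(a\sum_ie_{j_{k,i}},\ -vw_k\Big).
\]
At this point the last term vanishes for every $j$, because $x_j\ge0$. Hence $\theta_k$ is the local empirical minimizer, and
\[
\Delta_k=\mu na^2\Big(1+\frac{n-1}m-\frac nm\Big)\le\Delta.
\]
The aggregate is $\htheta=(\hat x,0)$, with $\hat x=\frac aK\sum_{k,i}e_{j_{k,i}}$.

Let $m\to\infty$. With probability tending to one, the $nK$ training indices and an independent test index are all distinct. On this event, $\hat x_j=a/K$ at each training index and $\hat x_j=0$ at the test index. Also, the squared distance from $\hat x$ to the $x$-part of $\theta_k$ is $na^2(1-1/K)$. All losses at $\theta_k$ and $\htheta$ are bounded uniformly in $m$. It follows that
\begin{align}
G&\to\frac\Delta K+\frac\lambda2\Big[\Big(r+\frac{a\sin\beta}K\Big)^2-r^2\Big]
=\frac\Delta K+\frac{\lambda ra\sin\beta}K+\frac{\lambda a^2\sin^2\beta}{2K^2},\label{eq:Glim}\\
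\delta_k&\to\delta_\infty:=\frac\Delta2\Big(1-\frac1K\Big)+\frac{\mu v^2}2+\frac{\lambda r^2}2.\notag
\end{align}
Whenever $\delta_\infty<\delta$, the instance is admissible for large $m$, so $W$ is at least the limit in \eqref{eq:Glim}.

First take $\beta=\pi/4$. Then $v=\sqrt2r+a/K$, and
\[
\frac{\mu v^2}2\le2\mu r^2+\frac\Delta{nK^2}\le2\mu r^2+\frac\Delta{2K}.
\]
Thus $\delta_\infty\le\Delta/2+2Lr^2$, which is less than $\delta$ for $r<\sqrt{\delta/(4L)}$. Letting $r$ increase to this value in \eqref{eq:Glim} gives
\[
W\ge\frac\Delta K+\frac{\kappa-1}K\sqrt{\frac{\delta\Delta}{8\kappa n}}+\frac{(\kappa-1)\Delta}{4nK^2}=\frac\Delta K+\frac U4.
\]

For the last claim, take $\cos^2\beta=1/(\sqrt\kappa+1)$. As $r\to\infty$, we have $\delta_\infty\sim\frac\mu2\sqrt\kappa(\sqrt\kappa+1)r^2$. For large $\delta$, choose $r$ so that $\delta_\infty=\delta-\Delta$. The limit in \eqref{eq:Glim} is then asymptotic to
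\[
\frac{\sqrt\kappa-1}K\sqrt{\frac{2\delta\Delta}n}\sim\frac{\sqrt\kappa}{\sqrt\kappa+1}\,U.
\]
This proves the theorem.\hfill$\Box$

\section{Proof of Theorems \ref{thm:R} and \ref{thm:als}}\label{app:R}

We need two lemmas. The first is deterministic and follows one perturbation through the aggregations. The second converts its conclusion into a generalization bound.

A \emph{configuration} is a tuple $\mathbf d=(d_1,\dots,d_K)$ of vectors in $\R^d$, with norm given by $\|\mathbf d\|_p^2=\sum_jp_j\|d_j\|^2$. Its weighted mean has norm at most $\|\mathbf d\|_p$. Let $\Pi_t$ be the aggregation performed after $t$ steps. It is the identity, the averaging of heads, or the averaging of whole models. Each of these is an orthogonal projection for $\|\cdot\|_p$.

Let $H_{j,t}$ be arbitrary symmetric matrices with $\mu I\preceq H_{j,t}\preceq LI$. Consider the linear system whose step $t$ multiplies each $d_j$ by $I-\eta H_{j,t}$ and then applies $\Pi_{t+1}$. Just before $\Pi_{t+1}$, place a vector $u$ at client $k$ and zero at the other clients. Run the system to time $T$, and denote the final weighted mean by $J_{k,t}u$.

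\begin{lemma}[Response to one perturbation]\label{lem:resp}
Let $s=T-1-t$. If $\alpha=1$, then $\|J_{k,t}\|\le p_kq^s$, with the convention $0^0=1$. For every $\alpha$,
\[
\|J_{k,t}\|\le p_k\Gamma_k(1-\eta\mu/2)^s.
\]
\end{lemma}

\begin{proof}
\emph{Normalization.} Write each step matrix as $I-\eta H=q(I-B)$, where $B=\eta(H-\mu I)/q$. If $q=0$, then $L=\mu$ and we take $B=0$. Since $\eta L\le1$, we have $\lambda\le Lq$, so $0\preceq B\preceq\eta LI\preceq I$. For every vector $x$,
\begin{equation}\label{eq:diss}
\|(I-B)x\|^2\le\|x\|^2-\ip x{Bx},\qquad\|Bx\|^2\le\eta L\ip x{Bx}.
\end{equation}
We have $J_{k,t}=q^s\tilde J$, where $\tilde J$ is the response of the system with step matrices $I-B$. Every operation of that system is non-expansive in $\|\cdot\|_p$. The initial configuration has norm $\sqrt{p_k}\|u\|$, so
\begin{equation}\label{eq:crude}
\|\tilde J\|\le\sqrt{p_k}.
\end{equation}

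\emph{Decomposition.} We may treat $\Pi_T$ as a full aggregation, since this does not change the weighted mean. Let $t_*\ge t+1$ be the time of the first full aggregation. Let $t_1<\dots<t_m$ be the times in $[t+1,t_*)$ at which only heads are averaged. Then $m\le\alpha-1$ and $(m-1)\tau\le s$.

We write the configuration as a \emph{private} vector located at client $k$, initially $u$, plus a \emph{remainder} configuration, initially zero. Local steps act on the two parts separately. At time $t_j$, let $a_j$ be the head of the private vector, padded with zeros. Averaging the heads removes $a_j$ from the private vector, projects the remainder, and adds $(p_ka_j,\dots,p_ka_j)$ to the remainder. At time $t_*$ the same happens to the entire private vector, which we call $a_*$. A constant configuration $(x,\dots,x)$ has norm $\|x\|$, and all other operations on the remainder are non-expansive. Hence
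\begin{equation}\label{eq:install}
\|\tilde Ju\|\le p_k\Big(\|a_*\|+\sum_{j=1}^m\|a_j\|\Big).
\end{equation}
If $m=0$, this is at most $p_k\|u\|$. In particular, the claim for $\alpha=1$ follows.

\emph{Energy.} Suppose $m\ge1$. Let $\mathcal E$ be the sum of $\ip x{Bx}$ over the local steps taken by the private vector, where $x$ is its value before the step. Removing $a_j$ lowers its squared norm by exactly $\|a_j\|^2$. So \eqref{eq:diss} gives
\begin{equation}\label{eq:energy}
\mathcal E+\sum_{j=1}^m\|a_j\|^2+\|a_*\|^2\le\|u\|^2.
\end{equation}
For $j\ge2$, the private head is zero just after $t_{j-1}$. Thus $a_j$ is the head of $-\sum Bx$, where the sum is over the $\tau$ steps between $t_{j-1}$ and $t_j$. By the Cauchy--Schwarz inequality and \eqref{eq:diss}, $\sum_{j\ge2}\|a_j\|^2\le\eta L\tau\,\mathcal E$.

Put $\gamma=\min\{1,\eta L\tau\}$. Then $\sum_{j\ge2}\|a_j\|^2\le\gamma\big(\mathcal E+\sum_{j\ge2}\|a_j\|^2\big)$, and \eqref{eq:energy} implies
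\[
\|a_1\|^2+\|a_*\|^2+\frac1\gamma\sum_{j\ge2}\|a_j\|^2\le\|u\|^2.
\]
Applying the Cauchy--Schwarz inequality to \eqref{eq:install} gives $\|\tilde J\|^2\le p_k^2(2+(m-1)\gamma)$. Therefore, for every $m\ge0$,
\[
\|\tilde J\|^2\le p_k^2\big(2+\gamma\min\{\alpha,s/\tau\}\big).
\]
Since $sq^s\le se^{-\eta\mu s}\le1/(\eta\mu)$, we get $q^s\|\tilde J\|^2\le p_k^2(2+\Lambda)$. Together with \eqref{eq:crude}, this gives $\|J_{k,t}\|\le p_k\Gamma_kq^{s/2}$. Finally, $\sqrt q\le1-\eta\mu/2$.
\end{proof}

\begin{lemma}[From response to generalization]\label{lem:gen}
Assume \eqref{eq:var}. Let $0<\nu\le\mu$, $\rho=1-\eta\nu$ and $C=(1-\rho^T)/\nu$. Suppose that $\|J_{k,t}\|\le M_k\rho^{T-1-t}$ for all $t$ and all admissible matrices $H_{j,t'}$. Then
\[
|G_k|\le\frac{\sigma^2M_kC}{n_k}\bigg[1+\lambda M_k\Big(\frac1{2\nu n_k}+\frac\eta b\Big)\bigg].
\]
\end{lemma}

\begin{proof}
Fix $k$ and condition on all batches. Let $w_{i,t}$ be the multiplicity of $i$ in $\mathcal B_{k,t}$, divided by $b$. Define
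\[
c_i=\eta\sum_{t=0}^{T-1}w_{i,t}\rho^{T-1-t}.
\]
Since $\sum_iw_{i,t}=1$, we have $\sum_ic_i=C$.

\emph{The auxiliary run.} Fix $i$ and put $\psi_i=l(\cdot,z_{k,i})-F_k$. Run the algorithm again with the same batches, using $F_k$ wherever sample $i$ of client $k$ is called. Denote the iterates by $\theta^\circ_{j,t}$ and the output by $\htheta^\circ$. This run is independent of $z_{k,i}$, so
\begin{equation}\label{eq:indep}
\E\psi_i(\htheta^\circ)=0,\qquad\E\|\nabla\psi_i(\htheta^\circ)\|^2\le\sigma^2,\qquad\E\|\nabla\psi_i(\theta^\circ_{k,t})\|^2\le\sigma^2.
\end{equation}

For any $\mu$-strongly convex, $L$-smooth $f$ and any $x,y$, there is a symmetric $H$ with $\mu I\preceq H\preceq LI$ and $\nabla f(x)-\nabla f(y)=H(x-y)$. To see this, let $\xi=\nabla f(x)-\nabla f(y)-\mu(x-y)$. Adding the second part of \eqref{eq:smooth} for $(x,y)$ and $(y,x)$ gives $\|\xi\|^2\le\lambda\ip\xi{x-y}$. We can therefore take $H=\mu I+\xi\xi^\top/\ip\xi{x-y}$, or $H=\mu I$ if $\xi=0$.

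Apply this fact to the batch loss of client $j$ in the original run, at the points $\theta_{j,t}$ and $\theta^\circ_{j,t}$. After step $t$ and before aggregation, the two runs differ at client $j$ by
\[
(I-\eta H_{j,t})(\theta_{j,t}-\theta^\circ_{j,t})-\mathbf 1_{\{j=k\}}\,\eta w_{i,t}\nabla\psi_i(\theta^\circ_{k,t}).
\]
For each realization of the data, linearity gives
\[
\htheta-\htheta^\circ=-\eta\sum_tw_{i,t}J_{k,t}\nabla\psi_i(\theta^\circ_{k,t}).
\]
The matrices $J_{k,t}$ depend on the data, but the bound on their norms holds for every realization. Minkowski's inequality and \eqref{eq:indep} give
\[
\big(\E\|\htheta-\htheta^\circ\|^2\big)^{1/2}\le\sigma M_kc_i.
\]

The function $\psi_i$ is a difference of two convex $\lambda$-smooth functions, so $|D_{\psi_i}(x,y)|\le\frac\lambda2\|x-y\|^2$. Expanding around $\htheta^\circ$ and using \eqref{eq:indep}, we obtain
\[
|\E\psi_i(\htheta)|\le\sigma^2M_kc_i+\frac\lambda2\sigma^2M_k^2c_i^2.
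\]
Now $G_k=-\frac1{n_k}\sum_i\E\psi_i(\htheta)$, with the expectation also taken over the batches. Thus
\begin{equation}\label{eq:master}
|G_k|\le\frac{\sigma^2M_k}{n_k}\Big[C+\frac{\lambda M_k}2\,\E\sum_ic_i^2\Big].
\end{equation}

\emph{The sampling weights.} It remains to show that
\[
\E\sum_ic_i^2\le C\Big(\frac1{\nu n_k}+\frac{2\eta}b\Big).
\]
In Case I, the $w_{i,t}$ are independent across $t$, with mean $1/n_k$ and variance at most $1/(n_kb)$. Hence
\[
\E\sum_ic_i^2\le\frac{C^2}{n_k}+\frac{\eta^2}b\sum_{s<T}\rho^{2s}\le C\Big(\frac1{\nu n_k}+\frac\eta b\Big).
\]
In Case II, the last epoch, which may be incomplete, contributes at most $\eta/b$ to $c_i$. The $e$th epoch before it contributes at most $(\eta/b)\rho^{(e-1)n_k/b}$. Using $\rho\le\exp(-\eta\nu)$ and $1/(1-\exp(-x))\le1+1/x$, we get
\[
c_i\le\frac\eta b\Big(1+\frac1{1-\rho^{n_k/b}}\Big)\le\frac{2\eta}b+\frac1{\nu n_k}.
\]
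Multiplying by $c_i$ and summing over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:R}]
By Lemma~\ref{lem:resp}, we may apply Lemma~\ref{lem:gen} with $\nu=\mu$ and $M_k=p_k$. This gives \eqref{eq:R}.

For $l(\theta,z)=\frac\mu2\|\theta-z\|^2$, let $\bar\theta_t=\sum_kp_k\theta_{k,t}$. Every aggregation preserves this mean, so for every $\alpha$,
\[
\bar\theta_{t+1}=q\bar\theta_t+\frac{\eta\mu}b\sum_kp_k\sum_{i\in\mathcal B_{k,t}}z_{k,i}.
\]
Given the batches, $\htheta$ is affine in the samples. The coefficient of $z_{k,i}$ is $\mu p_kc_i$, where $c_i$ is defined for client $k$ with $\rho=q$. By independence of the samples,
\[
G_k=\frac\mu{n_k}\sum_i\E\ip{z_{k,i}-\E z_{k,i}}{\htheta}=\frac{p_k\sigma^2}{n_k}\,\E\sum_ic_i=\frac{p_k\sigma^2(1-q^T)}{\mu n_k}.
\]
This proves \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of the bound in Remark~\ref{rem:round}]
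Condition on the earlier rounds. The current round is then a run with a fixed initial point, $T=\tau$, and $n_k=\tau b$ fresh samples, each used once. So $c_i\le\eta/b$ and $\sum_ic_i^2\le C\eta/b$. With $\nu=\mu$ and $M_k=p_k$, inequality \eqref{eq:master} gives $|G_k|\le\frac32\sigma^2p_kC/(\tau b)$. Use $C\le\min\{\eta\tau,1/\mu\}$, sum over clients with weights $p_k$, and average over rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:als}]
By Lemma~\ref{lem:resp}, we may apply Lemma~\ref{lem:gen} with $\nu=\mu/2$ and $M_k=p_k\Gamma_k\le1$. Then $C\le2/\mu$, and the bracket is at most $1+\kappa/n_k+\eta L/b\le2+\kappa/n_k$.
\end{proof}

\section{Proof of Theorem \ref{thm:alstight}}\label{app:als}

If $K\ge\kappa$ or $\eta\mu\alpha\tau\ge1$, then $\Lambda'=\min\{\Lambda,K\}$. So the second claim follows from the first and Theorem~\ref{thm:als}.

If $\Lambda'<16$, use Example~\ref{ex:mean} with equal means. By \eqref{eq:exact}, it has $G\ge(1-1/e)\sigma^2/(\mu nK)$, which is enough.

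Now assume $\Lambda'\ge16$. Replace $L$ by $\min\{L,K\mu\}$. This only restricts the class of losses, preserves $\eta\le1/L$, and turns $\Lambda$ into $\Lambda'$. We may therefore assume that $\kappa\le K$ and $\Lambda=\Lambda'\ge16$. Put
\[
N=\frac1{\eta\mu\tau},\qquad m=\min\{\alpha,N\},\qquad\gamma=\min\{1,\eta L\tau\}.
\]
Then $\Lambda=m\gamma$, $\kappa\ge16$, and $R\ge N\ge m\ge16$.

\emph{The instance.} Let $\theta=(\theta^{(1)},\dots,\theta^{(K)})$. Each $\theta^{(k)}\in\R^2$ consists of an extractor coordinate followed by a head coordinate. Set
\[
s=\Lambda^{-1/2},\qquad c=\sqrt{1-s^2},\qquad v=(s,-c)^\top,\qquad g=(1,1)^\top/\sqrt2.
\]
A sample of client $k$ is $z=(k,\varepsilon)$, with $\varepsilon$ a uniform sign. Its loss is
\[
l(\theta,z)=\frac\mu2\|\theta\|^2+\frac\lambda2\ip v{\theta^{(k)}}^2-\sigma\varepsilon\ip g{\theta^{(k)}}.
\]
This loss is $\mu$-strongly convex and $L$-smooth, and it satisfies \eqref{eq:var} with equality. Every $F_k$ is minimized at zero, where we start the algorithm.

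The $K$ planes evolve separately. In plane $k$, client $k$ has the step matrix $A=qI-\eta\lambda vv^\top$ and receives the input $\eta\sigma\sum_iw_{i,t}\varepsilon_{k,i}\,g$. The other clients have the step matrix $qI$ and no input. Let $J_t$ be the restriction of $J_{k,t}$ to this plane. It is deterministic and does not depend on $k$. With $X=\eta\sum_tJ_t$, we have
\[
\htheta^{(k)}=\eta\sigma\sum_{t,i}w_{i,t}\varepsilon_{k,i}J_tg,\qquad
G=G_k=\frac\sigma n\sum_i\E\big[\varepsilon_{k,i}\ip g{\htheta^{(k)}}\big]=\frac{\sigma^2}n\ip g{Xg}.
\]
For $t\ge0$,
\[
A^t=q^t\begin{pmatrix}1-\omega_ts^2&\omega_tsc\\ \omega_tsc&1-\omega_tc^2\end{pmatrix},\qquad
\omega_t=1-\Big(1-\frac{\eta\lambda}q\Big)^t\in[0,1].
\]
All step and aggregation matrices have nonnegative entries, and therefore so does $X$. It follows that
\begin{equation}\label{eq:GX}
G\ge\frac{\sigma^2}{2n}X_{21}.
\end{equation}

\emph{A deterministic system.} By definition, $X_{21}$ is the final head when client $k$ receives the input $\eta(1,0)^\top$ at every step. All coordinates of this system stay nonnegative. After the aggregation of round $r$, let $x_r$ be the extractor of client $k$ and let $y_r$ be the common head. Then $x_0=y_0=0$ and $X_{21}=y_R$.

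Write $Q=q^\tau$ and $\omega=\omega_\tau$. Bernoulli's inequality gives $Q\ge1-1/N$. Since $\frac{15}{16}\eta L\le\eta\lambda/q\le\eta L$, we have
\[
\frac\gamma2\le\Big(1-\frac1e\Big)\frac{15}{16}\gamma\le\omega\le\gamma.
\]
In particular, $\omega s^2\le1/m$ and $\omega/K\le\eta L\tau/K\le1/N$.

The inputs of one round add $\eta\sum_{t<\tau}(A^t)_{11}\ge\eta\tau Qc^2$ to the extractor of client $k$. Dropping nonnegative terms, we obtain
\begin{align}
x_{r+1}&\ge Q(1-\omega s^2)x_r+\eta\tau Qc^2\ge\Big(1-\frac2m\Big)x_r+\eta\tau Qc^2\qquad\text{if }\alpha\nmid r+1,\label{eq:x}\\
y_{r+1}&\ge Q\Big(1-\frac{\omega c^2}K\Big)y_r+\frac{Q\omega sc}Kx_r\ge\Big(1-\frac2N\Big)y_r+\frac{Q\gamma sc}{2K}x_r\qquad\text{for all }r.\label{eq:y}
\end{align}

Call $r$ \emph{good} if $(r\bmod\alpha)\ge m/4$. For a good $r$, iterating \eqref{eq:x} from the last multiple of $\alpha$ gives
\[
x_r\ge\eta\tau Qc^2\,\frac m2\big(1-e^{-1/2}\big)\ge0.19\,\eta\tau Qc^2m.
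\]
Let $P=\lceil N\rceil\le R$, and consider the window $R-P\le r\le R-1$. There are $\lceil m/4\rceil\le5m/16$ bad residues modulo $\alpha$. Each occurs at most $P/\alpha+1\le2P/m$ times in the window. So the window contains at least $3P/8\ge3N/8$ good indices. For each of them,
\[
(1-2/N)^{R-1-r}\ge(1-2/N)^N\ge(7/8)^{16}\ge0.11.
\]
We also have $Q^2c^3\ge(15/16)^4\ge0.77$, $N\eta\tau=1/\mu$, and $\gamma sm=\sqrt\Lambda$. Iterating \eqref{eq:y} now yields
\[
y_R\ge\frac{3N}8\cdot0.11\cdot\frac{Q\gamma sc}{2K}\cdot0.19\,\eta\tau Qc^2m\ge0.003\,\frac{\sqrt\Lambda}{\mu K}.
\]
By \eqref{eq:GX} and $\Lambda\ge16$,
\[
G\ge0.0015\,\sqrt\Lambda\,\frac{\sigma^2}{\mu nK}\ge10^{-3}\sqrt{2+\Lambda}\,\frac{\sigma^2}{\mu nK}.
\]
This proves the theorem.\hfill$\Box$

\begin{remark}\label{rem:risk}
For $\Lambda'\ge16$, the same instance bounds the excess population risks of the two algorithms. The global risk $F=\frac1K\sum_kF_k$ satisfies $\frac\mu2\|\theta\|^2\le F(\theta)\le\mu\|\theta\|^2$, because $\lambda\le K\mu$. Its minimum is zero. Let $\bar\varepsilon_k$ be the mean of the signs of client $k$. Then
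\[
G=\frac\sigma K\sum_k\E\big[\bar\varepsilon_k\ip g{\htheta^{(k)}}\big]\le\frac\sigma{\sqrt{nK}}\big(\E\|\htheta\|^2\big)^{1/2}.
\]
So FedALS has $\E F(\htheta)\ge10^{-6}\Lambda'\sigma^2/(\mu nK)$. For FedAvg with full batches, $\htheta^{(k)}=\sigma\bar\varepsilon_kXg$, and Lemma~\ref{lem:resp} gives $\|X\|\le1/(\mu K)$. Hence FedAvg has $\E F(\htheta)\le\sigma^2/(\mu nK)$. With full batches, the ratio of the two excess risks is therefore $\Omega(\Lambda')$.
\end{remark}

\end{document}
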